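# NEAR-TIGHT LOWER BOUNDS FOR APPROXIMATING A METRIC $k$-NEAREST NEIGHBOR GRAPH AT EVERY VERTEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a metric space $(X,d)$ on $n$ points, accessed through distance queries, and let $r(v)$ be the distance from $v$ to its $k$-th nearest neighbor. Czumaj and Sohler showed that $\widetilde O_\varepsilon(n^2/k)$ queries determine the total cost of the $k$-nearest neighbor graph to within a factor $1+\varepsilon$. We determine how far this query bound extends to guarantees that hold at every vertex.

We study two tasks: *estimating* every $r(v)$ to within a factor $c$, and *listing*, for every $v$, $k$ points within distance $c\cdot r(v)$. For $c\ge3$, random sampling solves both with $\widetilde O(n^2/k)$ queries. We prove that for every $c<3$ and every $k\le n/100$, randomized algorithms need

$$\Omega\big(n^2/k^{2/3}+n\sqrt k\big)\ \text{ queries to estimate, and }\ \Omega\big(n^2/\sqrt k+nk\big)\ \text{ queries to list.}$$

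For every fixed $c\in(2,3)$ we give algorithms whose query complexities match both bounds up to logarithmic factors.

**Key words.** sublinear algorithms, query lower bounds, nearest neighbors, metric spaces

## 1. Introduction.

The $k$-nearest neighbor ($k$-NN) graph of a metric space joins each point to the $k$ points closest to it. Computing it exactly can require a constant fraction of all distances. Czumaj and Sohler [4] showed that its *cost*, the sum of its edge lengths, is much easier to obtain. A $(1+\varepsilon)$-approximation takes $\widetilde O_\varepsilon(n^2/k)$ distance queries, and $\Omega(n^2/k)$ are necessary. If an additional error of $\varepsilon\cdot\mathtt{mst}(X)$ is allowed, where $\mathtt{mst}(X)$ is the cost of a minimum spanning tree, then $\widetilde O_\varepsilon(nk^{3/2})$ queries also suffice.

Several of the applications that motivate [4] need information about individual vertices. The nearest neighbor density estimator [13] needs the *radius* $r(v)$, the distance from $v$ to its $k$-th nearest neighbor. The same numbers are the core distances of density-based clustering [3]. Spectral clustering and manifold learning need the neighbors themselves. This suggests two problems, for a factor $c\ge1$.

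- **Radii**$(c)$: return numbers $\bar r(v)$ with $r(v)\le\bar r(v)\le c\cdot r(v)$ for all $v\in X$.
- **Neighbors**$(c)$: return, for all $v\in X$, a list of $k$ other points, each at distance at most $c\cdot r(v)$ from $v$.

The second problem uses the usual notion of $c$-approximate $k$-nearest neighbors (see [8]). We ask for which $c$ the budget of $\widetilde O(n^2/k)$ queries still suffices, and how many queries are needed when it does not.

### 1.1. Our results.

Two ranges of $c$ are elementary. For $c\ge3$, both problems can be solved with $O(n^2\log n/k)$ queries (Lemma 2.2). If $k\le n/100$, both need $\Omega(n^2/k)$ queries for every $c$, and $\Omega(n^2)$ queries for $c<2$ (Appendix A). For $2<c<3$ we know of no published bounds beyond $\Omega(n^2/k)$, which is implicit in [4], and the trivial $O(n^2)$. We close this gap for both problems, starting with the algorithms.

**Theorem 1.1.** *For $0<\varepsilon\le1$ and $1\le k<n$, Radii$(2+\varepsilon)$ can be solved with probability at least $\frac23$ using $O\big(\frac{\log n}{\varepsilon}\big(\frac{n^2}{k^{2/3}}+n\sqrt k\big)\big)$ queries.*

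**Theorem 1.2.** *For $0<\varepsilon\le1$ and $1\le k<n$, Neighbors$(2+\varepsilon)$ can be solved with probability at least $\frac23$ using $O\big(\frac{\log^3 n}{\varepsilon}\big(\frac{n^2}{\sqrt k}+nk\big)\big)$ queries.*

Our main results say that all four terms are necessary as soon as the factor is below 3.

**Theorem 1.3.** *Let $1\le c<3$ and $1\le k\le n/100$. Any algorithm that solves Radii$(c)$ with probability at least $\frac23$ requires $\Omega\big(\frac{n^2}{k^{2/3}}+n\sqrt k\big)$ queries.*

**Theorem 1.4.** *Let $1\le c<3$ and $1\le k\le n/100$. Any algorithm that solves Neighbors$(c)$ with probability at least $\frac23$ requires $\Omega\big(\frac{n^2}{\sqrt k}+nk\big)$ queries.*

The implied constants are absolute. For fixed $c$ and $k\le n/100$, the query complexities are therefore as follows, up to factors polylogarithmic in $n$.

| | $1\le c<2$ | $2<c<3$ | $c\ge3$ |
|---|---|---|---|
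| Radii$(c)$ | $n^2$ | $n^2/k^{2/3}+n\sqrt k$ | $n^2/k$ |
| Neighbors$(c)$ | $n^2$ | $n^2/\sqrt k+nk$ | $n^2/k$ |

The single value $c=2$ remains open: our lower bounds cover it, but our algorithms do not.

Thus the budget of [4] yields a factor 3 at every vertex and, for polynomially large $k$, no smaller factor. For $k$ linear in $n$, the cost can be estimated with $\widetilde O_\varepsilon(n)$ queries. In contrast, for *every* $k\le n/100$, a factor below 3 needs $\Omega(n^{10/7})$ queries for the radii and $\Omega(n^{5/3})$ for the lists. The term $nk$ does not come from the size of the output, since at $c=3$ all $nk$ edges are determined by $\widetilde O(n^2/k)$ queries.

For $k$ above an absolute constant, the lower bounds also survive a vertex-wise version of the spanning tree relaxation of [4] (Remark 6.2). All our bounds count queries. The algorithms run in polynomial time, but we do not claim matching running times.

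### 1.2. Our techniques.

Both algorithms first reduce to a single distance scale. There, for each $v$, one must either certify that $r(v)>1$ or certify that $r(v)\le2$. In this overview, the neighbors of a point are the points within distance 1.

#### 1.2.1. Estimating the radii.

We count neighbors with an error $\Delta$ that halves in every round. A point stays undecided only if its balls of radius 1 and 2 both have size $k\pm O(\Delta)$. If many such points are close together, they form an almost-clique, and we can decide half of them at once. After this step only $O(n\Delta/k)$ points remain. A few random pivots among them confine most of their neighbors to small candidate sets, so that uniform sampling only has to count the few neighbors left over. We stop at $\Delta=k^{1/3}$, where the remaining points can be examined directly.

#### 1.2.2. Listing the neighbors.

Here we repeatedly halve the number of neighbors that a point has not yet found. A typical missing neighbor $b$ of $v$ is also missed by many other points, and these all lie within distance 2 of $v$. If most of them are new to $v$, they can fill the list of $v$. Otherwise $v$ already knows many of them, one of these becomes a pivot, and $v$ learns about $b$ from that pivot.

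#### 1.2.3. Lower bounds.

We form about $n/k$ groups of $D$ special points. The members of a group share a known block of almost $k$ neighbors. Each special point also owns about $h\approx k/D$ private neighbors, hidden in one common pool of linear size. Since the hidden neighbors are private, different groups can be placed at distance 3. The triangle inequality then gives a special point only $D-1$ substitutes at distance 2.

The hidden part of the distance matrix has about $n^2D/k$ entries. A constant fraction of them must be read to *find* the private neighbors, and also to *count* them with error $o(\sqrt h)$. Finding them is necessary for listing when $D\ll h$, which allows $D\approx\sqrt k$. Counting them is necessary for estimating when $D\ll\sqrt h$, which allows $D\approx k^{1/3}$. Giving each group its own dense pool yields the terms $nk$ and $n\sqrt k$.

### 1.3. Further related work.

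Goswami, Jacob, and Pagh [8] obtain the factor 3 by copying the neighbor list of a nearby point. Lemma 2.2 combines this with the standard use of a random hitting set, as in [14]. They also show that 3 is a threshold for external-memory indexes. That result concerns space and block reads, and does not bound distance queries. It builds on a construction of Indyk [10] with distances in ratio $1:2:3$, a pattern that our instances share.

Two ideas in our lower bounds come from [4]: disclosing heavily queried parts of the input for free, and hiding a deficit inside square-root fluctuations of a neighborhood size. Our treatment of almost-cliques resembles the sparse-dense decompositions used in sublinear coloring [1]. Passing lists between nearby points is the principle of the NN-Descent heuristic [6], whose limitations were studied by Baron and Darling [2].

Har-Peled and Mendel [9] give near-linear algorithms for approximate all-nearest-neighbors in doubling metrics. Identifying the points with $r(v)\le t$ is the first step of DBSCAN. It has been accelerated under distributional assumptions [11, 12] and under doubling assumptions [5]. We make no assumption on the metric.

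## 2. Preliminaries.

### 2.1. Model of computation.

An algorithm knows $X=\{1,\dots,n\}$ and $k$, and may adaptively query distances $d(x,y)$. To *scan* a point is to query its distance to all points of the space under consideration. To *sample a set at rate $q$* is to pick each element independently with probability $\min\{1,q\}$.

Let $B(v,t)$ be the closed ball of radius $t$ around $v$, including $v$, and put $K=k+1$. Then $r(v)$ is the least $t$ with $|B(v,t)|\ge K$, and $|r(u)-r(v)|\le d(u,v)$.

We may assume $\varepsilon\ge1/n$, since otherwise Theorems 1.1 and 1.2 allow us to query everything. Let $\lambda=\lceil C\log n\rceil$ for a sufficiently large constant $C$. *With high probability* (w.h.p.) means with probability $1-e^{-\Omega(\lambda)}$. We use polynomially many such events, so with probability at least $0.9$ none of them fails. We bound the expected cost of each step, given that no earlier event has failed. Stopping the algorithm at ten times the sum of these bounds gives a worst-case query bound and success probability at least $0.8$.

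### 2.2. Approximate counting.

**Lemma 2.1.** *Let $J$ be a known set, let membership in $T\subseteq J$ be testable with one query, and let $\delta>0$. One can estimate $|T|$ to within $\delta$, w.h.p., with an expected number of queries*

$$O\big(|J|\cdot\min\{1,\ \lambda(|T|+\delta)/\delta^2\}\big).$$

*Proof.* Sample $J$ at rate $\lambda/\delta$, let $x$ be the resulting unbiased estimate of $|T|$, and put $u=2x+2\delta$. Then $\mathbf E[u]=2|T|+2\delta$. Moreover, $u\ge|T|$ w.h.p. This is trivial if $|T|\le2\delta$, and follows from a Chernoff bound otherwise.

Now sample $J$ afresh at rate $q=\lambda u/\delta^2$ and return the unbiased estimate. If $q\ge1$, it is exact. Otherwise Bernstein's inequality bounds the probability of an error above $\delta$ by $2\exp(-q\delta^2/(2|T|+\delta))\le2e^{-\lambda/3}$. ∎

### 2.3. Factor 3 and reduction to a single scale.

**Lemma 2.2.** *With $O(\lambda n^2/k)$ expected queries one can compute, w.h.p., numbers $\hat r(v)\in[r(v),3r(v)]$ together with $K$ points of each ball $B(v,\hat r(v))$. These numbers satisfy $|\hat r(u)-\hat r(v)|\le d(u,v)$.*

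*Proof.* Sample $P\subseteq X$ at rate $\lambda/K$, scan its points, and put
$$\hat r(v)=\min_{p\in P}\big(d(v,p)+r(p)\big).$$
This is a minimum of 1-Lipschitz functions. For the minimizer $p$, the known set $B(p,r(p))$ lies in $B(v,\hat r(v))$, so $\hat r(v)\ge r(v)$. W.h.p., $B(v,r(v))$ contains some $p\in P$. Then $r(p)\le2r(v)$, and hence $\hat r(v)\le3r(v)$. ∎

For a metric space $Y$ with $N$ points, $K\le N\le n$, write $\Gamma(v)$ and $\Gamma_2(v)$ for the balls in $Y$ of radius 1 and 2 around $v$. The *gap problem* is to decide every $v\in Y$ subject to the following rules:

- $v$ may be *accepted* only if $|\Gamma_2(v)|\ge K$;
- $v$ may be *rejected* only if $|\Gamma(v)|<K$.

In the *listing version*, an accepted $v$ must come with $K$ points of $\Gamma_2(v)$. The parameter $\lambda$ always refers to the original $n$.

**Lemma 2.3.** *Suppose the gap problem can be solved w.h.p. with $N\varphi(N)$ expected queries, where $\varphi$ is nondecreasing. Then Radii$(2+\varepsilon)$ can be solved w.h.p. with $O(\lambda n^2/k+n\varphi(n)/\varepsilon)$ expected queries. The same holds for the listing version and Neighbors$(2+\varepsilon)$.*

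*Proof.* Compute $\hat r$. For each integer power $t$ of $1+\varepsilon/2$, let $Y_t=\{y:t<\hat r(y)\le4t\}$. If $|Y_t|\ge K$, solve the gap problem on $Y_t$ with distances divided by $t$. Every point lies in $O(1/\varepsilon)$ of these sets, which gives the query bound.

Let $\bar r(v)$ be the minimum of $\hat r(v)$ and of $2t$ over all scales $t$ at which $v$ is accepted. Then $B(v,\bar r(v))$ has at least $K$ points, so $\bar r(v)\ge r(v)$. In the listing version we know $K$ of these points, and at least $k$ of them differ from $v$.

Let $t$ be the smallest scale with $t\ge r(v)$. Then $2t\le(2+\varepsilon)r(v)$ and $\hat r(v)\le3t$. If $\hat r(v)\le2t$, we are done. Otherwise the Lipschitz property gives $B(v,t)\subseteq Y_t$. Hence $v$ cannot be rejected at scale $t$, and again $\bar r(v)\le2t$. ∎

## 3. $(2+\varepsilon)$-approximation of all radii with $\widetilde O_\varepsilon\big(n^2/k^{2/3}+n\sqrt k\big)$ queries.

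In this section we solve the gap problem. Let $U\subseteq Y$ be the set of undecided points. Call $v$ *$\Delta$-critical* if
$$K-\Delta\le|\Gamma(v)|\le|\Gamma_2(v)|\le K+\Delta .$$

> **DecideAll**$(Y)$ {Solves the gap problem}
> 1. Sample $Y$ at rate $\lambda/K$, scan the sample, and estimate all $|\Gamma(v)|$ and $|\Gamma_2(v)|$ from it. Reject $v$ if the first estimate is below $3K/4$. Accept $v$ if the second is above $5K/4$ and $v$ was not rejected.
> 2. Set $\Delta=K/2$.
> 3. While $\Delta\ge K^{1/3}$: run Thin$(\Delta)$, run Refine$(\Delta)$, and halve $\Delta$.
> 4. Scan and decide all points of $U$.

Whenever the loop condition is tested, the following invariant holds:
$$\text{all points of $U$ are $\Delta$-critical, and }\ |U|\le200N\Delta/K.\tag{3.1}$$
By Chernoff bounds, w.h.p. the decisions in step 1 are correct and the surviving points are $K/2$-critical. So (3.1) holds initially.

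### 3.1. Deciding half of an almost-clique.

**Lemma 3.1.** *Suppose all points of $U$ are $\Delta$-critical, $p\in U$, and $V=\Gamma(p)\cap U$ has more than $32\Delta$ points. With $O(\lambda N)$ queries one can, w.h.p., correctly decide at least half of $V$.*

*Proof.* Scan $p$ to learn $V$. For $v\in V$, both $\Gamma(v)$ and $V$ lie in $\Gamma_2(p)$. Therefore
$$|V\setminus\Gamma(v)|\le|\Gamma_2(p)|-|\Gamma(v)|\le2\Delta<|V|/16.\tag{3.2}$$

For every $w\in Y$, use $\lambda$ random members of $V$ to estimate two fractions to within $1/32$: the fraction of $V$ inside $\Gamma(w)$, and the fraction of $V$ outside $\Gamma_2(w)$. Partition $Y$ into three sets.

- $Y_{\rm in}$ contains the points $w$ whose first estimate is at least $3/32$. The true fraction is then at least $1/16$. By (3.2), $\Gamma(v)$ meets $\Gamma(w)$ for every $v\in V$, so $w\in\Gamma_2(v)$.
- $Y_{\rm out}$ contains the other points $w$ whose second estimate is at least $3/32$. By (3.2), every $v\in V$ has some $u\in\Gamma(v)$ with $d(u,w)>2$, so $w\notin\Gamma(v)$.
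- $Y_{\rm mid}$ contains the rest. For these points both true fractions are below $1/8$.

For $v\in V$ we thus have
$$x(v):=|Y_{\rm in}|+|Y_{\rm mid}\cap\Gamma(v)|\ge|\Gamma(v)|,\qquad y(v):=|Y_{\rm in}|+|Y_{\rm mid}\cap\Gamma_2(v)|\le|\Gamma_2(v)|.$$
Using $\lambda$ random members of $Y_{\rm mid}$, obtain estimates $\tilde x(v)$ and $\tilde y(v)$ with error at most $\delta=|Y_{\rm mid}|/8$. If $Y_{\rm mid}$ is empty, the values are known exactly. Reject $v$ if $\tilde x(v)+\delta<K$. Otherwise accept $v$ if $\tilde y(v)-\delta\ge K$. Both decisions are correct.

If $v$ stays undecided, then $y(v)-x(v)<4\delta=|Y_{\rm mid}|/2$. So more than half of the points $w\in Y_{\rm mid}$ have $d(v,w)\notin(1,2]$. At most a quarter of the pairs in $V\times Y_{\rm mid}$ have this property. Hence at most half of $V$ stays undecided. ∎

> **Thin**$(\Delta)$ {Makes $U$ locally sparse; cf. Lemma 3.2}
>
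> For each $p\in U$ in turn, repeat the following as long as $p$ is undecided.
> 1. Estimate $|\Gamma(p)\cap U|$ from a fresh sample of $U$ at rate $\lambda/\Delta$.
> 2. If the estimate exceeds $40\Delta$, apply Lemma 3.1 to $p$. Otherwise move on to the next point.

**Lemma 3.2.** *Assume (3.1). Thin$(\Delta)$ makes $O(\lambda N^2/K)$ expected queries. Afterwards, w.h.p.,*
$$|\Gamma_2(p)\cap U|\le50\Delta\ \text{ for all }p\in U,\qquad\text{and}\qquad|U|\le100N\Delta/K.\tag{3.3}$$

*Proof.* By Chernoff bounds, Lemma 3.1 is applied only when $|\Gamma(p)\cap U|>32\Delta$, and we move on from an undecided $p$ only when $|\Gamma(p)\cap U|\le48\Delta$. Each application decides more than $16\Delta$ points, so there are $O(N/K)$ applications. There are at most $2N$ estimates, each of expected cost $O(\lambda|U|/\Delta)=O(\lambda N/K)$. This gives the query bound.

The first part of (3.3) follows because $U$ only shrinks and $|\Gamma_2(p)\setminus\Gamma(p)|\le2\Delta$. Next, let $b\in Y$. If $\Gamma(b)\cap U$ contains a point $p$, then it is a subset of $\Gamma_2(p)\cap U$. So $|\Gamma(b)\cap U|\le50\Delta$ for all $b$, and
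$$|U|\cdot K/2\le\sum_{v\in U}|\Gamma(v)|=\sum_{b\in Y}|\Gamma(b)\cap U|\le50\Delta N.\qquad∎$$

### 3.2. Halving the counting error.

> **Refine**$(\Delta)$ {Leaves only $\Delta/2$-critical points; cf. Lemma 3.3}
> 1. Sample $P\subseteq U$ at rate $q=\sqrt K/\Delta^{3/2}\le1$ and scan its points.
> 2. Let $Z=\{b\in Y:\Gamma(b)\cap P=\emptyset\}$. For each $b\notin Z$ choose one $\pi(b)\in\Gamma(b)\cap P$. For $v\in U$ let $J(v)=\{b\notin Z:d(v,\pi(b))\le2\}$.
> 3. For each $v\in U$, apply Lemma 2.1 with $\delta=\Delta/12$ three times: to $\Gamma(v)\cap J(v)$ inside $J(v)$, to $\Gamma(v)\cap Z$ inside $Z$, and to $\Gamma_2(v)\setminus\Gamma(v)$ inside $Y$. Call the estimates $e_1,e_2,e_3$.
> 4. Reject $v$ if $e_1+e_2<K-\Delta/4$. Otherwise accept $v$ if $e_1+e_2+e_3\ge K+\Delta/4$.

**Lemma 3.3.** *Assume (3.1) and (3.3). W.h.p., Refine$(\Delta)$ decides correctly and leaves only $\Delta/2$-critical points. Its expected number of queries is*
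$$O\Big(\frac{\lambda N^2}{\sqrt{K\Delta}}+N\min\Big\{\Delta,\frac{\lambda K}{\Delta}\Big\}\Big).\tag{3.4}$$

*Proof.* Step 2 needs no further queries. By the triangle inequality, $\Gamma(v)\setminus Z\subseteq J(v)$. Hence $e_1+e_2$ and $e_1+e_2+e_3$ estimate $|\Gamma(v)|$ and $|\Gamma_2(v)|$ to within $\Delta/4$. This proves the first claim.

The scans have expected cost $q|U|N=O(N^2/\sqrt{K\Delta})$.

By (3.3), each $b$ belongs to at most $50\Delta$ of the sets $J(v)$, so $\sum_v|J(v)|\le50\Delta N$. Since $|\Gamma(v)|\le2K$, the estimates $e_1$ cost $O(\Delta N\min\{1,\lambda K/\Delta^2\})$ in total.

For the estimates $e_2$, write $u_b=|\Gamma(b)\cap U|$. Then
$$\mathbf E\Big[\sum_{v\in U}|\Gamma(v)\cap Z|\Big]=\sum_{b\in Y}u_b(1-q)^{u_b}\le N/q .$$
So these estimates cost
$$O\Big(\frac{\lambda N^2}{q\Delta^2}+\frac{\lambda N|U|}{\Delta}\Big)=O\Big(\frac{\lambda N^2}{\sqrt{K\Delta}}+\frac{\lambda N^2}{K}\Big).$$

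Finally, $|\Gamma_2(v)\setminus\Gamma(v)|\le2\Delta$, so the estimates $e_3$ cost $O(\lambda N|U|/\Delta)=O(\lambda N^2/K)$. As $\Delta\le K$, these bounds add up to (3.4). ∎

### 3.3. Proof of Theorem 1.1.

Lemmas 3.2 and 3.3 restore (3.1) with $\Delta/2$ in place of $\Delta$, and (3.4) bounds the cost of a whole round. Summing the geometric series over $\Delta=K/2,K/4,\dots\ge K^{1/3}$ gives $O(\lambda N^2/K^{2/3}+N\sqrt{\lambda K})$. Step 1 of DecideAll costs $O(\lambda N^2/K)$. By (3.1), step 4 scans $O(N/K^{2/3})$ points. Lemma 2.3 now gives the theorem. ∎

## 4. Listing $(2+\varepsilon)$-approximate neighbors with $\widetilde O_\varepsilon\big(n^2/\sqrt k+nk\big)$ queries.

We now solve the listing version of the gap problem. Again $U$ is the set of undecided points. For each $v$ we keep a growing set $S(v)\subseteq\Gamma_2(v)$, initially $\{v\}$. The *missing neighbors* of $v$ form the set $M(v)=\Gamma(v)\setminus S(v)$.

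> **ListAll**$(Y)$ {Solves the listing version}
> 1. Set $m=N$.
> 2. While $m\ge\sqrt K$:
>    - (a) Reject all $v\in U$ with $|S(v)|<K-m$, and set $H=U$.
>    - (b) For $v\in H$, estimate $|M(v)|$ to within $m/8$ by Lemma 2.1. Remove $v$ from $H$ if the estimate is at most $3m/8$.
>    - (c) If $H\ne\emptyset$, run Exchange$(H,m)$, accept all $v\in H$ with $|S(v)|\ge K$, remove them from $H$, and return to (b).
>    - (d) Halve $m$.
> 3. Run Finish.

The invariant is that $|M(v)|\le m$ for all $v\in U$. It holds initially, and it makes the rejections in (a) correct. It is preserved in (d), because an undecided point leaves $H$ only when $|M(v)|\le m/2$.

### 4.1. Halving the number of missing neighbors.

> **Exchange**$(H,m)$ {Makes progress on half of $H$; cf. Lemma 4.1}
>
> Let $s=|H|m/(16N)$. Write $M_0(v)$ for the set $M(v)$ at the start of the call.
> 1. Repeat $\tau=\lceil\lambda N/s\rceil$ times: pick $b\in Y$ uniformly at random, query it against $H$, and add $\Gamma(b)\cap H$ to $S(v)$ for every $v\in\Gamma(b)\cap H$. Call the resulting sets $S_1(v)$.
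> 2. Sample $P\subseteq H$ at rate $\lambda/s$. Scan every $p\in P$, which reveals $M_0(p)$.
> 3. For every $v\in H$ with $|S_1(v)|<K$ and every $p\in P\cap S_1(v)$, query $v$ against $M_0(p)$ and add $M_0(p)\cap\Gamma(v)$ to $S(v)$.

By the triangle inequality, step 1 preserves $S(v)\subseteq\Gamma_2(v)$.

**Lemma 4.1.** *Let $m\le N$, and suppose that $|M(v)|\le m$ and $|S(v)|\ge K-m$ for all $v\in H$. Exchange$(H,m)$ makes $O(\lambda N^2/m+\lambda NK)$ expected queries. Afterwards, w.h.p., at least half of the points $v\in H$ satisfy $|S(v)|\ge K$ or $|M(v)|\le m/4$.*

*Proof.* Steps 1 and 2 each cost $O(\lambda N|H|/s)=O(\lambda N^2/m)$. The expected cost of step 3 is at most $|H|\cdot(\lambda K/s)\cdot m=16\lambda NK$.

For $b\in Y$, let $W(b)=\{v\in H:b\in M_0(v)\}$. Note that $W(b)\subseteq\Gamma(b)\cap H$. Call $b$ *light* if $|W(b)|<s$. There are at most $Ns=|H|m/16$ pairs $(v,b)$ with $b$ light and $v\in W(b)$. So at least half of the points $v\in H$ have at most $m/8$ light points in $M_0(v)$. Fix such a $v$.

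During step 1, call $b\in M_0(v)$ *fresh* if $|W(b)\setminus S(v)|\ge s/2$ for the current set $S(v)$. The set of fresh points only shrinks. As long as it has more than $m/8$ elements, each sample is fresh with probability at least $m/(8N)$. A fresh sample adds at least $s/2$ points to $S(v)$. Since $m/s\ge16$, at most $\lceil2m/s\rceil\le3m/s$ fresh samples are needed to reach $|S(v)|\ge K$.

Hence the probability that step 1 ends with $|S_1(v)|<K$ and with more than $m/8$ fresh points is at most
$$\mathbf{Pr}\big[\mathrm{Bin}(\tau,m/(8N))<3m/s\big].$$
The mean of this binomial variable is at least $\lambda m/(8s)\ge2\lambda$. For $\lambda\ge48$ the threshold is at most half the mean, so the probability is at most $e^{-\lambda/4}$.

It remains to treat the case that $|S_1(v)|<K$ and at most $m/8$ points are fresh after step 1. Let $b\in M_0(v)$ be neither light nor fresh. Then $|W(b)\cap S_1(v)|>s/2$, so w.h.p. this set contains some $p\in P$. Since $b\in M_0(p)$, step 3 adds $b$ to $S(v)$. Only light and fresh points can remain missing, and so $|M(v)|\le m/4$. ∎

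### 4.2. Finding the last $\sqrt K$ neighbors.

> **Finish** {Decides all remaining points; cf. Lemma 4.2}
> 1. Reject all $v\in U$ with $|S(v)|<K-\sqrt K$.
> 2. Sample $P\subseteq Y$ at rate $\rho=\min\{1,\lambda/\sqrt K\}$ and scan its points. For $v\in U$, add to $S(v)$ the set $P\cap\Gamma_2(v)$ and all sets $\Gamma(b)$ with $b\in P\cap\Gamma(v)$. Accept $v$ if $|S(v)|\ge K$.
> 3. Query each $v\in U$ against $S(v)$. Reject $v$ if $|S(v)\cap\Gamma(v)|<K-\sqrt K$.
> 4. While $U\ne\emptyset$, pick $p\in U$ and scan it. Query each $v\in U\cap\Gamma(p)$ against $\Gamma_2(p)$, which reveals $\Gamma(v)$. Accept $v$ with $K$ points of $\Gamma(v)$ if $|\Gamma(v)|\ge K$, and reject it otherwise.

**Lemma 4.2.** *Suppose $|M(v)|\le\sqrt K$ and $|S(v)|<K$ for all $v\in U$. Then Finish decides all of $U$ correctly and, w.h.p., makes $O(\lambda N^2/\sqrt K+NK)$ queries.*

*Proof.* The rejections in steps 1 and 3 are correct because $|\Gamma(v)|\le|S(v)\cap\Gamma(v)|+\sqrt K$. Step 4 is correct because $\Gamma(v)\subseteq\Gamma_2(p)$ for $v\in\Gamma(p)$.

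W.h.p. $|P|\le2\rho N$, so steps 2 and 3 cost $O(\lambda N^2/\sqrt K+NK)$. Suppose that $v$ survives step 1 and $|\Gamma_2(v)|\ge2K$. Then at least $K$ points of $\Gamma_2(v)$ lie outside $S(v)$. W.h.p. at least $\sqrt K$ of them are sampled, and $v$ is accepted in step 2. Consequently, every point $p$ that reaches step 4 satisfies
$$|\Gamma_2(p)|<2K,\qquad|\Gamma(p)|\ge K-\sqrt K\ge K/4,\qquad|S(p)\setminus\Gamma(p)|<\sqrt K .$$
By the first inequality, step 4 costs at most $2KN$ apart from its scans.

Let $I$ be the set of points scanned in step 4. Their pairwise distances exceed 1. W.h.p., every ball $\Gamma(v)$ with at least $K/4$ points contains at least $\rho K/8$ points of $P$. On the other hand, if $b\in P$ and $p\in I\cap\Gamma(b)$, then all other points of $I\cap\Gamma(b)$ lie in $S(p)\setminus\Gamma(p)$. Hence $|I\cap\Gamma(b)|\le\sqrt K+1$. Counting the pairs in $I\times P$ at distance at most 1 gives
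$$|I|\cdot\rho K/8\le2\rho N(\sqrt K+1).$$
Thus $|I|=O(N/\sqrt K)$, and the scans cost $O(N^2/\sqrt K)$. ∎

### 4.3. Proof of Theorem 1.2.

By Lemma 4.1, after each call of Exchange at least half of $H$ is accepted or is removed in the next execution of (b). So there are $O(\log n)$ calls for each value of $m$. One execution of (b) costs $O(\lambda N^2/m)$.

Summing over $m=N,N/2,\dots\ge\sqrt K$, the main loop costs
$$O\big(\lambda N^2\log n/\sqrt K+\lambda NK\log^2n\big).$$
When the loop ends, the hypotheses of Lemma 4.2 hold. Lemma 2.3 now gives the theorem. ∎

## 5. Lower bound of $\Omega\big(n^2/k^{2/3}+n\sqrt k\big)$ for estimating the radii.

Sections 5.1 and 5.2 set up a framework that serves both lower bounds. We assume that $k$ exceeds a large absolute constant $k_0$. For $k\le k_0$, Theorems 1.3 and 1.4 follow from the bound $\Omega(n^2/k)$ of Lemma A.1.

By Yao's principle, it suffices to give input distributions on which every deterministic algorithm with too few queries errs with probability greater than $\frac13$.

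### 5.1. Metrics with hidden neighbors.

Let $g=\lfloor n/(10k)\rfloor$, so that $g\ge10$ and $g=\Theta(n/k)$. Fix $g$ disjoint *groups* of $D$ points each, where $1\le D\le k$. Let $A$ be their union and put $\alpha=|A|=gD$.

Let $F$ be a bipartite graph between $A$ and $X\setminus A$ in which no point has neighbors in two different groups. For $x\ne y$, define
$$d(x,y)=\begin{cases}1&\text{if $xy$ is an edge of }F,\\2&\text{if $x,y\notin A$, or if $x$ and $y$ lie in the same group},\\3&\text{otherwise.}\end{cases}$$

**Claim 5.1.** *The function $d$ is a metric. For $a\in A$, we have $r(a)=1$ if $\deg_F(a)\ge k$, and $r(a)=3$ if $\deg_F(a)\le k-D$.*

*Proof.* Only a triangle with sides $1,1,3$ could violate the triangle inequality. But the endpoints of a two-edge path in $F$ are both outside $A$ or both in one group, so they are at distance 2. A point $a\in A$ has $\deg_F(a)$ points at distance 1 and $D-1$ points at distance 2. All remaining points are at distance 3. ∎

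We use two distributions of $F$. In both, the groups, blocks, and pools are fixed disjoint sets known to the algorithm, and all other points are isolated in $F$.

> **Sparse model**, with integer parameters $D,h,\beta$ satisfying $Dh\le k$ and $0\le\beta\le k$:
> - Each group has its own *block* of $\beta$ points, joined to all its members.
> - There is one common *pool* of $L=\alpha h$ points. Each pool point is joined to a single *owner*, chosen from $A$ uniformly and independently. Put $\theta=1/\alpha$.
>
> **Dense model**, with integer parameters $D,h$ satisfying $h\le2k$:
> - There are no blocks, and we put $\beta=0$.
> - Each group has its own pool of $L=2h$ points. Each member of the group is joined to each point of this pool independently with probability $\theta=1/2$.

Both models use at most $5gk\le n$ points and satisfy the condition on $F$.

An *entry* is a pair $(a,z)$ with $a\in A$ and $z$ in the pool of $a$. Its *value* is 1 if $az$ is an edge, and 0 otherwise. The *row* of $a$ consists of its $L$ entries. In both models there are $\alpha L$ entries, all other distances are fixed, and
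$$\deg_F(a)\sim\beta+\mathrm{Bin}(L,\theta),\qquad L\theta=h.$$

### 5.2. What few queries reveal.

Put $\gamma=10^{-6}$.

**Lemma 5.2.** *In either model, consider a deterministic algorithm that makes at most $Q=\gamma\alpha L$ queries. There is a random variable $\mathcal V$, called the view, that determines both the output and a partition of the entries into open and closed ones, with the following properties.*

*(a) Given $\mathcal V$, the values in any one row are independent. Closed entries are constant, and each open entry equals 1 with probability in $[\theta,\frac12]$.*

*(b) The expected number of closed entries is at most $5\gamma\alpha L$.*

*(c) The expected number of closed entries of value 1 is at most $4\gamma\alpha h$.*

*Proof.* In the dense model, let $\mathcal V$ be the sequence of queries and answers, and close exactly the queried entries. Then (a) is immediate. Properties (b) and (c) hold because at most $Q=\gamma\alpha L=2\gamma\alpha h$ entries are closed.

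In the sparse model, we *disclose* the owner of a pool point $z$ as soon as a query $(a,z)$ finds an edge, or at least $\alpha/2$ distinct entries $(\cdot,z)$ have been queried. The view consists of the queries, the answers, and the disclosed owners. An entry $(a,z)$ is open if it has not been queried and the owner of $z$ has not been disclosed.

At any time, the inputs consistent with the current view form a product set over the pool points. Hence, given the view, the undisclosed owners are independent. The owner of $z$ is uniform on the points $a$ for which $(a,z)$ has not been queried, and there are more than $\alpha/2$ of these. So an open entry equals 1 with probability in $[1/\alpha,2/\alpha]$. Since $\alpha\ge10$, this proves (a).

It also shows that each query to an open entry finds an edge with conditional probability at most $2/\alpha$. Moreover, at most $2Q/\alpha$ pool points receive $\alpha/2$ queries. The expected number of disclosed owners is therefore at most
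$$4Q/\alpha=4\gamma L=4\gamma\alpha h.$$
Closed entries of value 1 correspond exactly to disclosed owners, which proves (c). Each disclosure closes at most $\alpha$ entries. So the expected number of closed entries is at most $Q+4\gamma\alpha L$, which proves (b). ∎

### 5.3. Proof of Theorem 1.3.

We center the degrees at $k$ and show that, for some point, the view leaves almost all of the variance of its degree unexplained.

We use the Berry–Esseen theorem in the following form [7, Section XVI.5]. If $S$ is a sum of independent Bernoulli variables, with mean $\mu$ and variance $s^2>0$, then
$$\sup_x\big|\mathbf{Pr}[S\le x]-\Phi((x-\mu)/s)\big|\le C_0/s,$$
where $\Phi$ is the standard normal distribution function and $C_0$ is an absolute constant.

**Lemma 5.3.** *In either model, let $\sigma^2=L\theta(1-\theta)$. Suppose that $\beta+h=k$, that $D\le\sigma/100$, and that $\sigma$ exceeds a sufficiently large constant. For $c<3$, every deterministic algorithm for Radii$(c)$ with at most $\gamma\alpha L$ queries errs with probability at least $0.4$.*

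*Proof.* By Lemma 5.2(b), we can fix $a\in A$ such that the fraction $f$ of closed entries in its row satisfies $\mathbf E[f]\le5\gamma$. The variable $\Xi=\deg_F(a)-k$ has mean 0 and variance $\sigma^2$. Let $\mu=\mathbf E[\Xi\mid\mathcal V]$ and $s^2=\mathbf{Var}[\Xi\mid\mathcal V]$.

The function $x(1-x)$ increases on $[0,\frac12]$, so Lemma 5.2(a) gives $s^2\ge(1-f)\sigma^2$. By the law of total variance,
$$\mathbf E[\mu^2]=\sigma^2-\mathbf E[s^2]\le5\gamma\sigma^2.$$
Markov's inequality gives
$$\mathbf{Pr}[|\mu|>\sigma/100]\le5\cdot10^4\gamma=0.05\qquad\text{and}\qquad\mathbf{Pr}[f>3/4]\le7\gamma.$$
So with probability at least $0.94$, the view satisfies $|\mu|\le\sigma/100$ and $s\ge\sigma/2$.

Fix such a view. Both $0$ and $-D$ are within $\sigma/50\le0.04s$ of $\mu$. By the Berry–Esseen theorem, each of the events $\Xi\ge0$ and $\Xi\le-D$ has conditional probability at least
$$\Phi(-0.04)-2C_0/\sigma\ge0.45.$$
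By Claim 5.1, $r(a)=1$ on the first event and $r(a)=3$ on the second. The output $\bar r(a)$ is determined by the view, and since $c<3$ it cannot be valid on both events. The error probability is therefore at least $0.94\cdot0.45>0.4$. ∎

*Proof of Theorem 1.3.* First take the sparse model with
$$h=\lfloor k^{2/3}\rfloor,\qquad D=\lfloor k^{1/3}/200\rfloor,\qquad\beta=k-h.$$
Then $Dh\le k$ and $\sigma^2=h(1-1/\alpha)\ge k^{2/3}/4$, so Lemma 5.3 applies. The number of queries must exceed
$$\gamma\alpha L=\gamma g^2D^2h=\Omega\big((n/k)^2\cdot k^{2/3}\cdot k^{2/3}\big)=\Omega(n^2/k^{2/3}).$$

Next take the dense model with $h=k$ and $D=\lfloor\sqrt k/200\rfloor$. Here $\sigma^2=k/2$, so Lemma 5.3 applies again. The number of queries must exceed
$$\gamma\alpha L=2\gamma gDk=\Omega(n\sqrt k).$$
The larger of the two bounds is at least half their sum. ∎

## 6. Lower bound of $\Omega\big(n^2/\sqrt k+nk\big)$ for listing the neighbors: Proof of Theorem 1.4.

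We use the same two models with different parameters. Now a point of $A$ almost certainly has radius 1. The difficulty is that a valid list must name many of its hidden neighbors.

**Lemma 6.1.** *In either model, suppose that $\beta+h/2=k$, $D\le h/4$, and $h\ge100$. For $c<3$, every deterministic algorithm for Neighbors$(c)$ with at most $\gamma\alpha L$ queries errs with probability at least $0.4$.*

*Proof.* We may assume that every returned list consists of $k$ distinct points other than its vertex. By Lemma 5.2(c), we can fix $a\in A$ whose row has, in expectation, at most $4\gamma h$ closed entries of value 1. With probability at least $1-16\gamma$, it has fewer than $h/4$ of them.

Fix a view with this property. The view determines the list of $a$. Consider the block of $a$, the other members of its group, and the pool points in its closed entries of value 1. Together these are fewer than $\beta+D+h/4\le k$ points, so the list contains a point $x$ that is not among them. Either $d(a,x)=3$ with certainty, or $(a,x)$ is an open entry. By Lemma 5.2(a), $d(a,x)=3$ with conditional probability at least $\frac12$.

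By Chebyshev's inequality,
$$\mathbf{Pr}[\deg_F(a)<k]=\mathbf{Pr}[\mathrm{Bin}(L,\theta)<h/2]\le4/h.$$
Thus, with probability at least $\frac12(1-16\gamma)-4/h>0.4$, we have $r(a)=1$ while the list of $a$ contains a point at distance $3>c$. ∎

*Proof of Theorem 1.4.* First take the sparse model with
$$D=\lfloor\sqrt k/2\rfloor,\qquad h=4D,\qquad\beta=k-2D.$$
Then $Dh\le k$, and Lemma 6.1 applies. The number of queries must exceed
$$\gamma\alpha L=4\gamma g^2D^3=\Omega(n^2/\sqrt k).$$

Next take the dense model with $h=2k$ and $D=\lfloor k/2\rfloor$. Lemma 6.1 shows that the number of queries must also exceed
$$\gamma\alpha L=4\gamma gDk=\Omega(nk).\qquad∎$$

**Remark 6.2.** All distances in the two models are at most 3, so $\mathtt{mst}(X)/n\le3$. Suppose that every vertex is allowed a further additive error of $\varepsilon\cdot\mathtt{mst}(X)/n$, where $\varepsilon<(3-c)/6$. Then still no estimate is valid for both $r(a)=1$ and $r(a)=3$, and a point at distance 3 is still not a valid neighbor when $r(a)=1$. Hence, for $k>k_0$, Theorems 1.3 and 1.4 also hold under this relaxation.

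## Appendix A. Two elementary lower bounds.

For completeness we prove the lower bounds in the outer columns of the table. Both are standard planting arguments, in the spirit of the examples in [4].

**Lemma A.1.** *Let $1\le k\le n/100$. Solving Radii$(c)$ or Neighbors$(c)$ with probability at least $\frac23$ requires $\Omega(n^2/k)$ queries for every $c\ge1$, and $\Omega(n^2)$ queries for $c<2$.*

*Proof.* In each case we define a base metric $d_0$ and alternatives $d_{a,i}$, indexed by $(a,i)\in A\times I$.

For the first bound, let $I$ be a family of $\lfloor n/(2k)\rfloor$ disjoint clusters of $k$ points, and let $A$ be the set of remaining points. In $d_0$, distances inside a cluster are 1 and all others are $2c$. In $d_{a,i}$, the point $a$ joins cluster $i$.

For the second bound, take disjoint sets $A$ and $I$ of $\lfloor n/3\rfloor$ points each, and a set $J$ of $k-1$ further points. In $d_0$, distances between $A$ and $J$ are 1 and all others are 2. In $d_{a,i}$, the distance between $a$ and $i$ is lowered to 1.

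Both constructions have the following properties.

- The alternatives differ from $d_0$ on pairwise disjoint sets of pairs.
- No estimate of $r(a)$ is valid for both $d_0$ and $d_{a,i}$.
- A given list for $a$ is valid in $d_{a,i}$ for at most one $i$.

Consider an algorithm with at most $|A||I|/10$ queries, and choose $(a,i)$ uniformly at random. With the same coin tosses, its runs on $d_0$ and on $d_{a,i}$ coincide with probability at least $9/10$. Its success probability on $d_{a,i}$ is therefore at most $\frac1{10}+\frac13$ for Radii$(c)$, and at most $\frac1{10}+\frac1{|I|}$ for Neighbors$(c)$. Both values are below $\frac23$. ∎
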